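# Backward Stability of Multi-Step Linear Discriminant Analysis for Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Multi-step linear discriminant analysis (LDA) applies LDA to small groups of features, then to small groups of the resulting scores, and so on, always with the same training sample. We analyse this reuse at arbitrary depth for normal data with $d$ features. Let there be $L$ steps and at most $b$ inputs per group, and let $\kappa$ be the condition number of the covariance matrix after whitening the first groups. Suppose the sample size satisfies $n\ge C\varepsilon^{-2}\kappa^8L^{10}\,b\log^5(nd)$. Then, with high probability, the trained classifier is exactly the one obtained from the same mean estimates and a known covariance matrix within a factor $1\pm\varepsilon$ of the true one. For a balanced binary tree and fixed $\kappa,\varepsilon$, the required sample size is polylogarithmic in $d$, although about $d$ coefficients are fitted. The theorem also holds when LDA is replaced by any measurable rule for forming linear scores from the covariances within groups. We deduce error bounds for the trained classifier, with a separate term for the error of the estimated means.

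## 1 Introduction

Consider two equally likely normal classes in $\mathbb R^d$ with means $\mu_1,\mu_2$ and common positive definite covariance matrix $\Sigma$. Fisher's discriminant function

$$\delta(x)=(x-\mu)^T\Sigma^{-1}\alpha,\qquad \alpha=\mu_1-\mu_2,\quad \mu=\tfrac12(\mu_1+\mu_2),$$

has the optimal error rate $e_1=\Phi(-\Delta/2)$, where $\Delta^2=\alpha^T\Sigma^{-1}\alpha$. Substituting the sample covariance matrix $\hat\Sigma$ requires more observations than features. The independence rule, analysed by Bickel and Levina (2004), needs far fewer but ignores all correlations.

Huy, Frenzel and Bandt (2014) proposed to apply LDA within groups of features and then to the group scores. For known parameters and separable covariance they bounded the error rate by

$$\Phi\big(k(\kappa)\,\Phi^{-1}(e_1)\big),\qquad k(\kappa)=\frac{2\sqrt\kappa}{1+\kappa}.\tag{1}$$

Their EEG experiments showed good performance for small samples, which a bound with known parameters cannot explain. Huy (2013) iterated the construction and studied asymptotic error rates.

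The rationale of the method is that only small covariance matrices are estimated. After the first step, however, these are covariances of scores fitted to the same data. A late score may contain far more fitted coefficients than there are observations. Since $\hat\Sigma$ vanishes on a subspace of dimension at least $d-n$, its sample variance could be entirely misleading. Fresh data at every step would remove the difficulty, but the method is not trained that way.

Related work leaves this question open. Hsu et al. (2011) considered a binary tree of least squares predictors and argued informally that online training takes about $\log^2d$ observations. Kearns et al. (2026) studied general networks of such predictors. The shared-sample guarantee of Bateni et al. (2026) for these networks uses uniform convergence and requires $n\ge d$. General results on adaptive data analysis (Dwork et al. 2015; Bassily et al. 2016) perturb the answers, and their efficient mechanisms need a sample size polynomial in the number of queries. Here there are at least $d$ queries, all answered exactly. Exact conditioning of Wishart matrices on adaptive matrix-vector products (Braverman et al. 2020) uses up one degree of freedom per query.

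In this paper we show that the rationale is nevertheless correct. A sample size which is linear in the group size, up to a factor polynomial in the depth, the condition number and $\log(nd)$, suffices for the covariance. We do not compare trained weights with population weights, since a constant loss per step would accumulate to a power of $d$. We use backward error analysis in the sense of Wilkinson (1963) and show that the trained weights are the exact weights of a nearby model.

## 2 Multi-step Linear Discriminant Analysis

We identify a linear score $w^Tx$ with its weight vector $w$. A *procedure with $L$ steps and width $b$* acts on a symmetric matrix $\hat\Sigma$ as follows.

At each step the features are partitioned into groups. Each group $v$ has an *input space* $E_v$ of dimension at most $b$, consisting of vectors supported on $v$. The first partition is fixed, and there $E_v$ contains all vectors supported on $v$. The procedure reads the restriction of the quadratic form $\hat\Sigma$ to every input space of the current step. It then selects subspaces $F_v\subset E_v$ and merges groups. A group $v$ of the next step, merged from its *children* $c$, has the input space $E_v=\bigoplus_cF_c$. All choices, including the mergers and the final output, may be arbitrary measurable functions of everything read so far.

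*Multi-step LDA* uses fixed partitions ending in a single group, and estimates $\hat\alpha\neq0$ and $\hat\mu$. The space $F_v$ is spanned by the vector $w_v\in E_v$ with

$$u^T\hat\Sigma w_v=u^T\hat\alpha\quad\text{for all }u\in E_v.$$

We put $w_v=0$ if this system is singular. With $w$ the vector of the last group, the discriminant function is $\delta^\star(x)=(x-\hat\mu)^Tw$. For $L=2$ this is two-step LDA. In *augmented* multi-step LDA, each group also passes on the sum of the first-step scores it contains, which at most doubles the width. Shrinkage, principal components and selection of scores within groups are further examples of procedures.

We next describe what a procedure reads. Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and let $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ be the operator, Frobenius and trace norms. Groups at different steps are regarded as different.

Let $\mathcal T_v$ be the space of symmetric matrices with range in $E_v$ whose diagonal blocks for the children of $v$ vanish. At the first step there are no children. Let $\mathcal T_\ell$ be the sum of the $\mathcal T_v$ over steps $1,\dots,\ell$, with $\mathcal T_0=\{0\}$. We denote the orthogonal projections onto $E_v$, $\mathcal T_v$, $\mathcal T_\ell$ by $\Pi_v$, $P_v$, $P_{\le\ell}$. For $\Lambda\in\mathcal T_\ell$ put $\|\Lambda\|_{\rm loc}=\max_v\|P_v\Lambda\|$.

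**Proposition 1.** *Let $1\le\ell\le L$.*

*(i) The spaces $\mathcal T_v$ are mutually orthogonal. The space $\mathcal T_\ell$ is spanned by the symmetric matrices with range in some $E_v$ of steps $1,\dots,\ell$. In particular it contains $I$.*

*(ii) For symmetric $M$ we have $\|P_vM\|\le2\|\Pi_vM\Pi_v\|$, and likewise for the trace norm. For $\Lambda\in\mathcal T_\ell$ we have $\|\Lambda\|\le L\|\Lambda\|_{\rm loc}$.*

*(iii) The $j$-th column of every matrix in $\mathcal T_\ell$ lies in the sum $E^{(j)}$ of the spaces $E_v$ of steps $1,\dots,\ell$ with $j\in v$. This sum has dimension at most $Lb$.*

*Proof.* An entry $(i,j)$ of a matrix in $\mathcal T_v$ can be nonzero only if $v$ is the first group containing both $i$ and $j$. This gives orthogonality. If a symmetric matrix has range in $E_v$, its diagonal blocks have range in the spaces $F_c\subset E_c$, so (i) follows by induction.

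The matrix $P_vM$ is $\Pi_vM\Pi_v$ minus its block diagonal part for the children, and taking a block diagonal part increases neither norm. The components $P_v\Lambda$ of one step act on disjoint sets of features. This proves (ii). Finally, only groups containing $j$ contribute to column $j$. ∎

Thus the information read in the first $\ell$ steps is

$$T_\ell=(P_{\le1}\hat\Sigma,\dots,P_{\le\ell}\hat\Sigma).$$

It determines the groups and input spaces of step $\ell+1$, and hence $\mathcal T_{\ell+1}$.

## 3 Condition Numbers and Separable Models

Let $\bar\Sigma$ be the block diagonal part of $\Sigma$ for the first partition. Throughout, $\kappa$ is the condition number of $\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}$. The covariance within a first group may be arbitrarily ill-conditioned.

For fixed partitions we also use a condition number for each step $\ell\ge2$. Take the covariance matrix $\Sigma_v$ of a group of step $\ell$ and whiten the blocks of its children in the same way. Let $\kappa_\ell$ be the largest condition number obtained at this step.

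We call the model *separable* if

$$\Sigma=U_L\otimes\cdots\otimes U_2\otimes V$$

and the groups of step $\ell$ are obtained by fixing the indices belonging to $U_{\ell+1},\dots,U_L$. Then $\kappa_\ell$ is the condition number of the correlation matrix of $U_\ell$, and $\kappa=\kappa_2\cdots\kappa_L$. For $L=2$, with spatial covariance $V$ and temporal covariance $U_2$, this is the number $\kappa$ in (1).

## 4 A Stability Theorem for Multi-step Procedures

The pooled covariance matrix of two normal samples of sizes $n_1,n_2$ has the form $\hat\Sigma=X^TX/n$. Here $n=n_1+n_2-2$, and the rows $x_1,\dots,x_n$ of $X$ are independent $N(0,\Sigma)$ vectors. The following theorem assumes neither separability nor sparsity.

**Theorem 1.** *There is an absolute constant $C_*$ with the following property. Consider any procedure with $L$ steps and width $b$. Let $d\ge2$, $0<\varepsilon\le1/2$ and*

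$$n\ \ge\ C_*\,\varepsilon^{-2}\kappa^8L^{10}\,b\,\log^5(nd).\tag{2}$$

*Then with probability at least $1-1/(nd)$ there is a symmetric matrix $\tilde\Sigma$ with*

$$(1-\varepsilon)\Sigma\preceq\tilde\Sigma\preceq(1+\varepsilon)\Sigma\tag{3}$$

*on which the procedure reads the same numbers and makes the same choices as on $\hat\Sigma$. In particular, the sample variance of every score in every input space is within a factor $1\pm\varepsilon$ of its true variance.*

The matrix $\tilde\Sigma$ depends on $\Sigma$ and is not an estimator.

The idea of the proof is to move one observation and compensate with other observations, so that nothing the procedure has read changes. This yields an integration by parts formula given $T_\ell$, in which $\Sigma^{-1}$ is perturbed by a random matrix. We then make this matrix small by subtracting terms of conditional mean zero. The rows are divided into batches only for this argument.

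Representing conditional expectations by such weights is familiar from Malliavin calculus, see Fournié et al. (2001). Deriving concentration from integration by parts is also a known technique, see Nourdin and Viens (2009). The new part is the recursion (8) and its estimate, in which the errors of successive steps add instead of multiplying.

### The Induction Hypothesis

A linear change of coordinates within the first groups transforms procedures into procedures and preserves (3). So we may assume

$$\kappa^{-1}I\preceq\Sigma\preceq I.$$

Put $\Omega=\Sigma^{-1}$, $D=nd$, $Z=D+\|X\|_F$ and

$$\gamma=\frac{\varepsilon}{96\kappa^2L^2},\quad \zeta=\frac{\gamma}{L^2},\quad \eta=\frac{\zeta}{8\kappa^2},\quad J=\lceil C_0\log D\rceil,\quad N=\Big\lfloor\frac{n}{(J+1)^2}\Big\rfloor.$$

The absolute constants $C_0$, $C_1$ (below) and $C_*$ are chosen sufficiently large, in this order. The letter $C$ denotes varying absolute constants. We have

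$$\eta\le\gamma,\qquad 3\gamma^2\le\eta/4,\qquad 4\gamma\kappa L\le 1/(8L).$$

By (2), $D$ is large and exceeds $\kappa$, $L$ and $1/\eta$.

For a set $B$ of $N$ rows let $G_B=N^{-1}\sum_{i\in B}x_ix_i^T$. For symmetric $A$ define

$$h_\ell(A)=\max\{\langle\Sigma\Lambda\Sigma,A\rangle:\ \Lambda\in\mathcal T_\ell,\ \|\Lambda\|_{\rm loc}\le\ell\zeta\}.$$

By Proposition 1(ii), $0\le h_\ell(A)\le\gamma\|A\|_*$.

**Proposition 2.** *Let $0\le\ell<L$. Let $B,Q$ be fixed disjoint sets of rows with $|B|=N$ and $|Q|\le JN$. If the symmetric matrix $A$ is a measurable function of $T_\ell$ and the rows $X_Q$, then*

$$\mathbb P\big(\langle G_B-\Sigma,A\rangle>h_\ell(A)+\eta\|A\|_*\big)\le p_\ell,\tag{4}$$

*where $p_\ell=\exp\big((\ell+1)C_1(Lb+\log^3D)-N\eta^2/96\big)$.*

The next four subsections prove this by induction. In the first three, $\ell\ge1$ and (4) is assumed for $\ell-1$. We fix $B,Q$ and write $P=P_{\le\ell}$.

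We use two standard facts (Vershynin 2018, Chap. 4). The unit sphere of an $m$-dimensional space has a $\theta$-net of at most $(1+2/\theta)^m$ points. For $\theta<1/2$, the norm of a symmetric form is at most $(1-2\theta)^{-1}$ times its largest absolute value on the net. Nets are chosen as measurable functions of the subspace.

### Integration by Parts after Conditioning

For a smooth vector field $W$ on $\mathbb R^{n\times d}$ with rows $W_i$, put

$$\mathcal DW=\sum_i\big(x_i^T\Omega W_i-\operatorname{div}_iW_i\big),$$

where $\operatorname{div}_i$ is the divergence in $x_i$. Let $\mathbb E'$ be expectation under the regular conditional law of $X$ given $(T_\ell,X_Q)$. Under this law $P$ is a fixed projection. The law has compact support, since $T_1$ determines $\|X\|_F$.

**Lemma 1.** *For almost every value of $(T_\ell,X_Q)$ we have $\mathbb E'\,\mathcal DW=0$ simultaneously for all smooth fields with $P(X^TW)\equiv0$ and $W_i\equiv0$ for $i\in Q$.*

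*Proof.* We condition on $T_1,\dots,T_\ell$ in turn. Without conditioning, $\mathcal DW$ has mean zero for every compactly supported smooth field.

Fix a value of $T_{j-1}$ for which $\mathcal DW$ has conditional mean zero for all compactly supported smooth fields with $P_{\le j-1}(X^TW)\equiv0$. Then $P_{\le j}$ is fixed. Let $\mathcal W$ be the class of smooth fields with $P_{\le j}(X^TW)\equiv0$. The derivative of $P_{\le j}\hat\Sigma$ along $W\in\mathcal W$ vanishes. Hence, for smooth compactly supported $g$,

$$\mathcal D\big(g(P_{\le j}\hat\Sigma)\,W\big)=g(P_{\le j}\hat\Sigma)\,\mathcal DW.$$

The field on the left has compact support because $I\in\mathcal T_j$. It satisfies the previous constraint because $\mathcal T_{j-1}\subset\mathcal T_j$. So the right side has conditional mean zero for all $g$, and $\mathbb E[\mathcal DW\mid T_j]=0$ almost surely.

The class $\mathcal W$ is separable for locally uniform convergence of fields and their first derivatives, and the conditional laws have compact support. Therefore one exceptional null set serves for all $W\in\mathcal W$. This completes step $j$. Finally, repeat the argument with $g(X_Q)$ and fields that do not move the rows in $Q$. ∎

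### Construction of Weights

Let $R$ be a set of rows disjoint from $Q$. A *weight on $R$* is a pair of smooth functions $\chi\in[0,1]$, $\Lambda\in\mathcal T_\ell$ of the rows in $R$ such that

$$\mathbb E'\big[x_i^T(\chi\Omega+\Lambda)f\big]=\mathbb E'\big[\chi\operatorname{div}_if\big]\tag{5}$$

for every $i\notin R\cup Q$ and every smooth $\mathbb R^d$-valued function $f$ of the rows outside $R$.

Take disjoint batches $B_0,\dots,B_J$ of $N$ rows outside $B\cup Q$. Let $Y$ be the data matrix of $B_0$. Define a symmetric operator $\mathcal G$ on $\mathcal T_\ell$ by $\mathcal GS=P(G_{B_0}S)$. If $S_j$ are the columns of $S$, then

$$\langle S,\mathcal GS\rangle=\sum_jS_j^TG_{B_0}S_j.\tag{6}$$

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ which is $0$ below $1/4$ and $1$ above $1/2$. Put

$$\chi=\det\varphi(\kappa\mathcal G),\qquad \mathcal G^-=\chi\,\mathcal G^{-1},$$

with $\mathcal G^-=0$ where $\chi=0$. Both are smooth in $Y$. Define $\Lambda_0\in\mathcal T_\ell$ by

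$$\langle\Lambda_0,S\rangle=\mathcal D\big(-N^{-1}Y\,\mathcal G^-S\big)\quad\text{for every fixed }S\in\mathcal T_\ell,\tag{7}$$

where the field acts only on the rows in $B_0$. For $t=1,\dots,J$ let

$$\Lambda_t=-P\big(\Omega\,(G_{B_t}-\Sigma)\,(\chi\Omega+\Lambda_{t-1})\big).\tag{8}$$

**Lemma 2.** *For each $t$, the pair $(\chi,\Lambda_t)$ is a weight on $B_0\cup\dots\cup B_t$.*

*Proof.* Given $i$ and $f$, put $S=P(x_if^T)$.

For $t=0$, let $W$ equal $\chi f$ in row $i$, equal $-N^{-1}Y\mathcal G^-S$ on $B_0$, and vanish elsewhere. Then $P(X^TW)=\chi S-\mathcal G\mathcal G^-S=0$. Since $S$ does not depend on $Y$,

$$\mathcal DW=\chi\,(x_i^T\Omega f-\operatorname{div}_if)+x_i^T\Lambda_0f.$$

Lemma 1 gives (5).

For $t\ge1$ put $M=\chi\Omega+\Lambda_{t-1}$. By (8), $\Lambda_{t-1}-\Lambda_t=P(\Omega G_{B_t}M-\chi\Omega)$. Therefore

$$x_i^T(\Lambda_{t-1}-\Lambda_t)f=\frac1N\sum_{r\in B_t}\big[x_r^TMS\Omega x_r-\chi\operatorname{tr}(S\Omega)\big].$$

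Here $S$ does not depend on the rows in $B_0\cup\dots\cup B_t$. Each summand has $\mathbb E'$-mean zero, by (5) for $\Lambda_{t-1}$, row $r$ and the function $S\Omega x_r$. So (5) passes from $\Lambda_{t-1}$ to $\Lambda_t$. ∎

### The Weights Are Small

As a random matrix, $\Lambda_t$ is a function of $T_{\ell-1}$ and the rows in $B_0,\dots,B_t$. This allows us to estimate it with the induction hypothesis.

We first record a crude bound. We have $\|\mathcal G^-\|\le4\kappa$. The operator $\mathcal G$ has at most $d^2$ eigenvalues, each 1-Lipschitz in $\mathcal G$. Hence $\mathcal G^-$ is Lipschitz in $G_{B_0}$ with constant $C\kappa^2d^2$. By (7), $\|\Lambda_0\|_F\le Z^C$, and then (8) gives

$$\|\Lambda_t\|_F\le Z^{C(t+1)}\quad\text{for all data},\tag{9}$$

with $C$ independent of $C_0$.

**Lemma 3.** *Outside an event of probability at most $e^{C(Lb+\log D)}p_{\ell-1}$, the condition $Z\le3D$ implies $\chi=1$ and $\|\Lambda_J\|_{\rm loc}\le\ell\zeta$.*

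*Proof.* Apply (4) for $\ell-1$ to the batch $B_0$ and the matrices $\pm uu^T$, where $u$ runs through $1/4$-nets of the spaces $E^{(j)}$. Except with probability $2d\,9^{Lb}p_{\ell-1}$, the form $G_{B_0}$ is at least $\kappa^{-1}-4\gamma\ge1/(2\kappa)$ on the unit vectors of all these spaces. By (6) and Proposition 1(iii), all eigenvalues of $\kappa\mathcal G$ are then at least $1/2$. Thus $\chi=1$.

Now let $v$ be a group of step at most $\ell$, let $u$ belong to a $1/(8L)$-net of the unit sphere of $E_v$, and put $H=P_v(uu^T)$. Then $\|H\|_*\le2$, and (8) gives

$$u^T(P_v\Lambda_t)u=-\chi\langle G_{B_t}-\Sigma,A_1\rangle-\langle G_{B_t}-\Sigma,A_2\rangle,$$

where $A_1=\Omega H\Omega$ and $A_2$ is the symmetric part of $\Lambda_{t-1}H\Omega$. Both are functions of $T_{\ell-1}$ and at most $JN$ rows outside $B_t$. So (4) for $\ell-1$ applies to $\pm A_1$ and $\pm A_2$.

For $\Lambda\in\mathcal T_{\ell-1}$ we have the exact identity

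$$\langle\Sigma\Lambda\Sigma,A_1\rangle=u^T(P_v\Lambda)u.$$

This is why the error of the earlier steps is not amplified. It gives

$$h_{\ell-1}(\pm A_1)+\eta\|A_1\|_*\le(\ell-1)\zeta+2\kappa^2\eta=(\ell-\tfrac34)\zeta.$$

For the second matrix,

$$h_{\ell-1}(\pm A_2)+\eta\|A_2\|_*\le 4\gamma\kappa L\|\Lambda_{t-1}\|_{\rm loc}\le\frac{\|\Lambda_{t-1}\|_{\rm loc}}{8L}.$$

There are at most $Ld$ groups. So, except with probability $4JLd\,(17L)^bp_{\ell-1}$, we obtain for all $t\ge1$

$$\|\Lambda_t\|_{\rm loc}\le g(\|\Lambda_{t-1}\|_{\rm loc}),\qquad g(z)=\frac{(\ell-\frac34)\zeta+z/(8L)}{1-1/(4L)}.$$

The slope of $g$ is at most $1/6$. For $z_*=(\ell-\frac14)\zeta$ we have $3z_*/(8L)\le3\zeta/8$, which implies $g(z_*)\le z_*$. Consequently

$$\|\Lambda_J\|_{\rm loc}\le z_*+6^{-J}\|\Lambda_0\|_{\rm loc}.$$

If $Z\le3D$, the last term is at most $\zeta/4$ by (9) and the choice of $C_0$. ∎

### Concentration

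Since $(J+1)^2N\le n$, the construction can be carried out on $J$ disjoint sets of rows outside $B\cup Q$. Denote the final weights by $(\chi_j,\Lambda^{(j)})$ and put

$$K_j=(1-\chi_j)I-\Lambda^{(j)}\Sigma.$$

Replacing $f$ by $\Sigma f$ in (5) gives

$$\mathbb E'[x_i^Tf]=\mathbb E'[\chi_j\operatorname{div}_i(\Sigma f)]+\mathbb E'[x_i^TK_jf].$$

Let $i\in B$ and let $f$ be a smooth function of the rows in $B$. Apply this identity with $j=1$ to $f$, with $j=2$ to $K_1f$, and so on. This is allowed because the weights use disjoint rows. We obtain

$$\mathbb E'[x_i^Tf]=\mathbb E'[\operatorname{div}_i(\Gamma f)]+\mathbb E'[x_i^TKf],\tag{10}$$

where $\Gamma=\sum_{j=1}^J\chi_j\Sigma K_{j-1}\cdots K_1$ and $K=K_J\cdots K_1$.

Call the data *good* if $Z\le3D$ and the conclusion of Lemma 3 holds for all $J$ weights. Then $\|K_j\|\le\gamma$. By the choice of $C_0$,

$$\|\Gamma-\Sigma+\Sigma\Lambda^{(1)}\Sigma\|\le2\gamma^2,\qquad\|\Gamma\|\le2,\qquad\|K\|\,\|G_B\|\le4D^2\gamma^J\le\gamma^2.\tag{11}$$

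For $\ell=0$ take $\Gamma=\Sigma$ and $K=\Lambda^{(1)}=0$, and call the data good if $Z\le3D$. For the functions used below, (10) is then ordinary Gaussian integration by parts. Thus the following argument covers both the start and the step of the induction.

*Proof of Proposition 2.* By homogeneity assume $\|A\|_*=1$. Put

$$a=\langle\Sigma,A\rangle+h_\ell(A),\qquad y=\langle G_B,A\rangle-a,\qquad \lambda=\frac{N\eta}{32},\qquad \psi(y)=\frac1{1+e^{-\lambda(y-\eta)}}.$$

Then $a\le1+\gamma$, $1\le\lambda\le D$ and $0\le\psi'\le\lambda\psi$. Under $\mathbb E'$, both $A$ and $a$ are constant. Insert $f=N^{-1}\psi(y)Ax_i$ in (10) and sum over $i\in B$. It follows that

$$\Psi=\big[\langle G_B,A\rangle-\operatorname{tr}(\Gamma A)-\operatorname{tr}(KAG_B)\big]\psi(y)-\frac2N\operatorname{tr}(A\Gamma AG_B)\,\psi'(y)$$

has conditional mean zero. By (9), $|\Psi|\le Z^q$ with $q=CJ^2$. Hence $\Psi$ is integrable and $\mathbb E\Psi=0$.

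Let $|A|=(A^2)^{1/2}$. Let $\mathcal E$ be the event that the data are good and $\langle G_B,|A|\rangle\le2+y_+$, where $y_+=\max(y,0)$. On $\mathcal E$ the matrix $-\Lambda^{(1)}$ is admissible in the definition of $h_\ell$. So (11) and $A^2\preceq|A|$ give

$$\operatorname{tr}(\Gamma A)+\operatorname{tr}(KAG_B)\le a+3\gamma^2,\qquad\operatorname{tr}(A\Gamma AG_B)\le2(2+y_+).$$

Therefore, on $\mathcal E$,

$$\Psi\ \ge\ \Big(y-\frac\eta2-\frac{\eta\,y_+}{8}\Big)\psi(y)\ \ge\ \frac\eta8\,\mathbf 1_{\{y\ge\eta\}}-e^{-\lambda\eta/3}.$$

We check the second inequality in three ranges:

- For $y\ge\eta$, the bracket is at least $3\eta/8$ and $\psi\ge1/2$.
- For $2\eta/3\le y<\eta$, the bracket is positive.
- For $y=2\eta/3-s$ with $s>0$, the bracket is at least $-s$ and $\psi\le e^{-\lambda s-\lambda\eta/3}$.

Gaussian concentration gives $\mathbb P(Z>3D+s)\le e^{-(D+s)^2/2}$ for $s\ge0$. Since $q\le C\log^2D$ and $D$ is large,

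$$\mathbb E[Z^q;\,Z>3D]\le e^{-D}\le p_{-1},\qquad\text{where }p_{-1}=e^{-N\eta^2/96}=e^{-\lambda\eta/3}.$$

From $\mathbb E\Psi=0$ we now obtain

$$\mathbb P(y\ge\eta)\le\mathbb P(\mathcal E^c)+\frac8\eta\Big(2p_{-1}+(3D)^q\,\mathbb P(\mathcal E^c)\Big)\le e^{C\log^3D}\big(p_{-1}+\mathbb P(\mathcal E^c)\big).\tag{12}$$

Suppose first that $A\succeq0$. Then $\langle G_B,|A|\rangle=a+y\le2+y_+$ always holds, so $\mathcal E$ is the event of good data. Lemma 3 (if $\ell\ge1$) and (12) give

$$\mathbb P(y\ge\eta)\le e^{C(Lb+\log^3D)}p_{\ell-1}.\tag{13}$$

For general $A$, apply (13) to $|A|$. Since $1+\gamma+\eta\le2$, it bounds the probability of $\langle G_B,|A|\rangle>2$. A second use of (12) proves (13) for $A$, with a larger absolute constant. We take this constant as $C_1$. ∎

### The Nearby Covariance Matrix

*Proof of Theorem 1.* All input spaces are functions of $T_{L-1}$. Apply Proposition 2 with $\ell=L-1$ and $A=\pm uu^T$, where $u$ runs through $1/4$-nets of these spaces. Let $B$ run through the $n$ cyclic intervals of $N$ rows. The total failure probability is at most $2nLd\,9^bp_{L-1}$. This is at most $1/D$ as soon as

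$$N\eta^2\ge CL(Lb+\log^3D),$$

which follows from (2) because $\eta=\varepsilon/(768\kappa^4L^4)$.

The matrix $\hat\Sigma$ is the average of these $n$ matrices $G_B$. Outside the failure event we therefore have $\|\Pi_v(\hat\Sigma-\Sigma)\Pi_v\|\le4\gamma$ for every group $v$. Define

$$\tilde\Sigma=\Sigma+P_{\le L}(\hat\Sigma-\Sigma).$$

By Proposition 1(ii), $\|\tilde\Sigma-\Sigma\|\le8L\gamma\le\varepsilon/\kappa$, which implies (3). By Proposition 1(i), the forms $\tilde\Sigma$ and $\hat\Sigma$ agree on every $E_v$. Induction over the steps shows that the procedure runs identically on both matrices. ∎

*Remark 1.* Polynomial dependence on $L$ cannot be removed from Theorem 1. Let $\Sigma=I$ and $d=2^{L-1}$, start with single features, and merge in pairs. Suppose two scores have unit weights $w,w'$, sample variances $s,s'$ and sample correlation $r$. Pass on $(w\pm w')/\sqrt2$ with the sign of $r$. Its true variance is $1$, and its sample variance is at least $(1+|r|)\sqrt{ss'}$.

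Hence the logarithm of the final sample variance is at least the average of the $\log\hat\Sigma_{jj}$, plus the sum over $L-1$ steps of the averages of $\log(1+|r|)$. The vectors $Xw$ and $Xw'$ are independent and rotation invariant, so $\mathbb P(|r|<c/\sqrt n)\le1/8$ for an absolute $c>0$. Also $\mathbb E|\log\hat\Sigma_{jj}|\le C/\sqrt n$. By Markov's inequality, the logarithm is at least $(c'L-C)/\sqrt n$ with probability at least $1/2$. For large $L$, the conclusion of the theorem therefore needs $n\ge c''L^2/\varepsilon^2$.

## 5 Error Bounds for the Trained Classifier

Theorem 1 transfers bounds for known covariance to the trained classifier. Let $\hat\mu_1,\hat\mu_2$ be estimates independent of $\hat\Sigma$. This includes the sample means and all functions of them, such as smoothed or low-rank versions. Put

$$\hat\alpha=\hat\mu_1-\hat\mu_2,\qquad\hat\mu=\tfrac12(\hat\mu_1+\hat\mu_2),\qquad\xi=\max_i\|\Sigma^{-1/2}(\hat\mu_i-\mu_i)\|.$$

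**Theorem 2.** *Consider ordinary or augmented multi-step LDA with $L\ge2$ steps and width $b$, under the assumptions of Theorem 1. With probability at least $1-1/(nd)$, its error rate $e$ given the training data satisfies*

$$e\le\Phi\big(\rho\,\Phi^{-1}(e_1)+2\xi\big),\tag{14}$$

*where $\rho$ may be chosen as follows.*

*(a) For every $\Sigma$, $\rho=(1-2L\varepsilon)\,k(\kappa_2\cdots\kappa_L)$. For separable models this equals $(1-2L\varepsilon)\,k(\kappa)$.*

*(b) For the augmented method and every $\Sigma$, $\rho=(1-3\varepsilon)\,k(\kappa)$.*

*(c) If the model is separable and $\hat\alpha=a_L\otimes\cdots\otimes a_1$, where $a_2,\dots,a_L$ have no zero entries, then $\rho=1-4\kappa L^2\varepsilon^2$.*

*Proof.* Condition on $\hat\mu_1,\hat\mu_2$ and take $\tilde\Sigma$ from Theorem 1. Write $\|w\|_\Sigma^2=w^T\Sigma w$, and define the efficiency of the final weight vector by

$$r=\frac{w^T\hat\alpha}{\|w\|_\Sigma\,\|\hat\alpha\|_{\Sigma^{-1}}}\in[0,1].$$

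Since $\|\hat\alpha\|_{\Sigma^{-1}}\ge\Delta-2\xi$,

$$w^T(\mu_1-\hat\mu)=\tfrac12w^T\hat\alpha+w^T(\mu_1-\hat\mu_1)\ge\|w\|_\Sigma\,(r\Delta/2-2\xi).$$

The second class is symmetric. So it suffices to prove $r\ge\rho$.

We use a generalized Kantorovich inequality, see Bauer and Householder (1960). Let $S$ be positive definite with condition number at most $e^{2s}$, and let $u,a$ be unit vectors with $u^Ta=1/\cosh t$, $t\ge0$. Then

$$\frac{u^Ta}{(u^TSu\cdot a^TS^{-1}a)^{1/2}}\ge\frac1{\cosh(t+s)}.\tag{15}$$

To see this, scale $S$ to have spectrum in $[e^{-s},e^s]$, so that $S^{-1}\preceq2\cosh(s)I-S$. The nonzero eigenvalues of $uu^T-aa^T$ are $\pm\tanh t$. Hence $u^TSu+a^TS^{-1}a\le2\cosh s+2\sinh s\tanh t$, and the inequality of arithmetic and geometric means gives (15).

Note that $k(e^{2s})=1/\cosh s$, and that $k(\kappa z)\ge k(\kappa)/\sqrt z$ for $z\ge1$. Put $\tau=\sqrt{(1-\varepsilon)/(1+\varepsilon)}\ge1-\varepsilon$. A tilde will mark quantities defined with $\tilde\Sigma$. By (3),

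$$r\ge\tau\tilde r,\qquad\tilde\kappa\le\tau^{-4}\kappa,\qquad\tilde\kappa_\ell\le\tau^{-4}\kappa_\ell.$$

(a) We claim that at a group $v$ of step $\ell$ with $\hat\alpha_v\ne0$, the efficiency of $w_v$ for $(\tilde\Sigma_v,\hat\alpha_v)$ is at least $k(\tilde\kappa_2\cdots\tilde\kappa_\ell)$. At the first step it is $1$.

For the induction step, whiten the blocks of $\tilde\Sigma_v$ belonging to the children. Then $w_c$ is the orthogonal projection of $\hat\alpha_c$ onto $E_c$. By induction, the cosine between $\sum_cw_c\in E_v$ and $\hat\alpha_v$ is at least $k(\tilde\kappa_2\cdots\tilde\kappa_{\ell-1})$. Since $w_v$ maximizes efficiency on $E_v$, the claim follows from (15). Thus $r\ge\tau^{2L-1}k(\kappa_2\cdots\kappa_L)$.

(b) The last input space contains the sum of all first-step weights. After whitening the first blocks of $\tilde\Sigma$, this sum is $\hat\alpha$. Inequality (15) with $t=0$ gives $\tilde r\ge k(\tilde\kappa)$, so $r\ge\tau^3k(\kappa)$.

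(c) Let $\beta_v=\Sigma_v^{-1}\hat\alpha_v$ and $\sigma_v=\|w_v-\beta_v\|_\Sigma/\|\beta_v\|_\Sigma$. Let $w_v^\circ$ be the $\Sigma$-orthogonal projection of $\beta_v$ onto $E_v$. Then $u^T\tilde\Sigma w_v=u^T\Sigma w_v^\circ$ for $u\in E_v$, and (3) gives

$$\|w_v-w_v^\circ\|_\Sigma\le2\varepsilon\|\beta_v\|_\Sigma.$$

At the first step $w_v^\circ=\beta_v$. At step $\ell\ge2$, the product structure gives $\beta_v=\sum_ct_c\beta_c$ for some scalars $t_c$. Therefore

$$\|w_v^\circ-\beta_v\|_\Sigma\le\Big\|\sum_ct_c(w_c-\beta_c)\Big\|_\Sigma\le\sqrt{\kappa_\ell}\,\max_c\sigma_c\,\|\beta_v\|_\Sigma.$$

Hence $\sigma_v\le2\varepsilon+\sqrt{\kappa_\ell}\max_c\sigma_c$, and the last group has $\sigma\le2L\varepsilon\sqrt\kappa$. The number $r$ is the cosine of the $\Sigma$-angle between $w$ and $\Sigma^{-1}\hat\alpha$, so $r\ge1-\sigma^2$. ∎

Part (a) extends (1) to estimated parameters and arbitrary depth. Part (c) shows that the trained method can use the correlations between groups to approach the Bayes error. In separable models $\kappa$ is a product over the steps, so a polylogarithmic sample size in (2) requires this product to remain moderate.

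The theorem does not remove the cost of estimating the means. For plain sample means, $\xi^2$ has order $d/\min(n_1,n_2)$. When $n\ll d$, the bound (14) is therefore informative for well-separated classes, or when structure in the means allows better estimates.

*Remark 2.* When many steps are used for a covariance matrix that is not separable, part (b) suggests passing on the sum of the first-step scores together with each LDA score. This retains the factor $k(\kappa)$ of two-step LDA at every depth.

## 6 Conclusion

For normal data, a multi-step procedure trained repeatedly on one sample behaves, with high probability, exactly as if it had been given a covariance matrix close to the true one, provided (2) holds. For balanced binary trees and fixed $\kappa$ and $\varepsilon$, a sample size of order $\log^{15}d$ suffices for every such procedure, and order $\log^2d$ is necessary for some. The exponents in (2) have not been optimized, and the bound is not meant for numerical use at the sample sizes of EEG experiments. The best exponents and the case of non-normal data remain open.
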